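# The Price of Coherence in Adaptive Matrix Completion and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively chosen entries are needed to approximate an arbitrary matrix as well as the best incoherent matrix of rank $r$. Let the input be $n\times n$, and let $\mu$ and $\nu$ be the column space and row space coherences of the benchmark. We give a polynomial-time algorithm that attains relative error $1+\epsilon$ from
$$\tilde O\Big(\frac{nr}{\epsilon}+\min\Big\{n,\frac{r\mu}{\epsilon}\Big\}\cdot\min\Big\{n,\frac{r\nu}{\epsilon}\Big\}\Big)$$
entries, plus a term polynomial in $r/\epsilon$. Nothing is assumed about the noise. We prove that both displayed terms are necessary for every adaptive algorithm, while passive algorithms need $\Omega(nr(\mu+\nu))$ entries.

Adaptive sampling therefore pays for the product of the two coherences, and this cost is added to the number of parameters instead of multiplying it. Coherence is free as long as $\mu\nu\le\epsilon n/r$. The known fact that adaptivity removes assumptions on the row space is one endpoint of this law.

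## 1 Introduction

In network monitoring, recommendation and kernel methods, the entries of a large matrix are costly to obtain, but the analyst can often choose which ones to measure. These matrices are only approximately low rank, and much of their structure may sit in a few rows and columns. Uniform sampling copes poorly with this combination.

Krishnamurthy and Singh (2014) showed that feedback helps. They complete an $n\times n$ matrix of rank $r$ from $O(nr\mu\log^2r)$ adaptive observations, with no condition on its row space. They also approximate high-rank matrices with incoherent columns to additive error. They suggested that relative error is out of reach with so few observations, and they asked for the fundamental limits of adaptive approximation.

This paper finds those limits in terms of subspace coherence. The answer is symmetric in rows and columns, and it can be far below $nr\mu$. Our contributions are the following.

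1. We give an algorithm that competes, to relative error, with every rank-$r$ matrix of coherences $\mu$ and $\nu$. The input is arbitrary, the output has rank at most $r$, and the error is measured on all entries. At constant accuracy it uses $\tilde O(nr+r^2\mu\nu)$ observations.
2. We prove a lower bound for adaptive algorithms. It matches up to logarithmic factors when $\epsilon$ is a small constant. It also matches in $\epsilon$ once $n$ exceeds a fixed polynomial in $r/\epsilon$.
3. We show that passive designs need $\Omega(nr(\mu+\nu))$ observations. For example, when $\mu=\nu=\sqrt{n/r}$, our algorithm uses $\tilde O(nr)$ entries at constant accuracy. Both the passive requirement and the bound $nr\mu$ are then of order $n^{3/2}r^{1/2}$.

Section 2 reviews related work and Section 3 states the results. Section 4 contains the proofs and Section 5 discusses what remains open. Standard sampling facts are in the appendix.

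### 1.1 Preliminaries

The input is $X\in\mathbb R^{d\times n}$ with $d\le n$. For a matrix $F$, we write $F_i$ for its $i$th row, $F_S$ for the rows indexed by $S$, and $[F]_r$ for a best rank-$r$ approximation. The letters $C$ and $c$ denote large and small absolute constants.

Fix $1\le\mu\le d/r$ and $1\le\nu\le n/r$. Let $\mathcal A$ be the set of matrices of rank at most $r$ whose column and row spaces have orthonormal bases $U,V$ with
$$\max_i\|U_i\|^2\le\frac{r\mu}{d},\qquad \max_j\|V_j\|^2\le\frac{r\nu}{n}.$$
For rank exactly $r$ these are the usual coherence bounds. Taking $\nu=n/r$ leaves the row space unrestricted. Define
$$\mathrm{OPT}=\min_{A\in\mathcal A}\|X-A\|_F,\qquad a=\min\Big\{d,\frac{r\mu}{\epsilon}\Big\},\qquad b=\min\Big\{n,\frac{r\nu}{\epsilon}\Big\}.$$
If the top singular subspaces of $X$ obey the coherence bounds, then $\mathrm{OPT}=\|X-[X]_r\|_F$.

To *sample at rates* $t_j$ means to draw independent variables $n_j\sim\mathrm{Poisson}(t_j)$ and form $D=\mathrm{diag}(n_j/t_j)$, with $0/0=0$. The sampled indices are those with $n_j>0$. Since $D_{jj}$ has mean $1$ and variance $1/t_j$,
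$$\mathbb E\|F^T(D-I)F'\|_F^2=\sum_j\frac{\|F_j\|^2\|F'_j\|^2}{t_j},\tag{1}$$
provided the numerator vanishes whenever $t_j=0$.

Finally, $\kappa(\cdot)$ is the sum of the positive eigenvalues of a symmetric matrix. If $G$ has at most $r$ rows and $\Omega\succeq0$, then
$$\kappa(G^TG-\Omega)=\max_V\ \|GV\|_F^2-\mathrm{tr}(V^T\Omega V),\tag{2}$$
where $V$ ranges over matrices with at most $r$ orthonormal columns.

## 2 Related Work

Passive completion of incoherent matrices takes $\tilde O(nr\max\{\mu,\nu\})$ uniform samples (Candès and Tao, 2010; Recht, 2011; Chen, 2015). Under arbitrary noise, the guarantee of Candès and Plan (2010) amplifies the noise by a factor of order $\sqrt n$. Kelner et al. (2023) reduce this factor to $r^{1.5+o(1)}$ when both coherences are polylogarithmic.

Adaptive completion with an unrestricted row space was developed by Krishnamurthy and Singh (2013, 2014), Chen et al. (2015), and Balcan and Zhang (2016). Wang and Singh (2018) obtained relative-error bounds for column subset selection from selectively sampled entries. The sample bounds in these papers grow at least like $nr\mu$.

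Ramazanli and Póczos (2020) give exact completion bounds that use sparsity parameters of both subspaces. Theirs is the closest antecedent of the product $\mu\nu$. In the noiseless case the product has an elementary explanation: a nonzero matrix $UKV^T$ has at least $nd/(r^2\mu\nu)$ nonzero entries, so random probes find one. This argument fails under noise, when every entry of the residual may be nonzero.

Chiu and Demanet (2013) build skeleton decompositions from a uniformly sampled submatrix, with spectral-norm guarantees. Xu, Jin and Zhou (2015) use uniformly sampled rows and columns. For positive semidefinite inputs, relative error is possible from $\tilde O(nr/\epsilon)$ entries, and this is optimal (Musco and Woodruff, 2017; Bakshi, Chepurko and Woodruff, 2020). Indyk et al. (2019) prove an additive-error analogue for distance matrices. In those classes, the structure of the input reveals where large entries can be. We have no such information.

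Our proof borrows several tools: leverage sampling (Drineas, Mahoney and Muthukrishnan, 2008), iteration on the residual (Deshpande et al., 2006), projection-cost preservation (Cohen, Elder et al., 2015), reweighting to cap leverage scores (Cohen, Lee et al., 2015), and a decreasing ridge parameter (Kapralov et al., 2014). One step is a subspace analogue of successive halving for bandits (Karnin, Koren and Somekh, 2013). The main new ingredient is Proposition 4.

## 3 Results

### 3.1 Low Rank Approximation

The algorithm repeatedly improves a current estimate $Z$. Let $E=X-Z$ and suppose that $\|E\|_F\le\Delta$. If we read columns at rates $q_j$, then by (1) we can estimate $XV$ with variance $\sum_j\|Ee_j\|^2\|V_j\|^2/q_j$. Uniform rates totalling $r\nu/\epsilon$ make this variance $\epsilon\Delta^2$, but we can afford to read only about $r/\epsilon$ columns.

We therefore inspect the uniformly sampled columns at about $a$ random rows, and use these entries as features to decide which columns to read. The features do not reveal $\|Ee_j\|$, since a column's energy may lie in rows we did not inspect. Nor do they single out $V$ among many competing subspaces. A subroutine called Design deals with both problems. It learns which directions in feature space have noisy columns, and moves the sampling budget toward them.

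Design acts on items that have a cheap *feature vector* and an expensive *energy*. It returns sampling rates that depend only on the features and never exceed a given *cap*. Section 4.2 describes it in full.

**Algorithm 1: Improve$(Z,\Delta)$.** Put $E=X-Z$ and $k=r/\epsilon$. Let $U_Z$ be an orthonormal basis for the column space of $Z$.

1. *Choose columns.* Sample rows at rate $k\mu/d$, giving $D_0$. Run Design on the columns, with feature matrix $\begin{bmatrix}Z\\ D_0^{1/2}E\end{bmatrix}$, energies $\|Ee_j\|^2$ and cap $k\nu/n$. Call the returned rates $q_j$. Sample columns at rates $1300q_j$, giving $D_1$, and read them.
2. *Choose rows.* Run Design on the rows, with the rows of $[Z,\ ED_1^{1/2}]$ as features, energies $\|E_i\|^2$ and cap $k$. Let $p_i$ be the returned rate plus $\|(U_Z)_i\|^2$. Sample rows at rates $100p_i$, giving $D_2$, and read them. Let $Q$ be an orthonormal basis for the span of the rows of $Z$ and $D_2E$.
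3. *Select a subspace.* Sample columns at rates $\|Q_j\|^2/\epsilon^2$ and rows at rates $rp_i/\epsilon^4$, giving $D_3$ and $D_4$. Observe only their intersection. This determines the sampled rows of $\hat E=ED_3Q$ and $\hat Y=ZQ+\hat E$. Discard the rows in
$$S=\{i:\|\hat E_i\|^2>p_i\Delta^2/\epsilon^2\}.$$
Let $\Pi$ project onto the top $r$ right singular vectors of the remaining rows of $D_4^{1/2}\hat Y$. Let $\hat V$ be an orthonormal basis for the range of $Q\Pi$.
4. *Fit.* Sample columns at rates $\|\hat V_j\|^2/\epsilon$, giving $D_5$, and read them. Return $(Z+ED_5)\hat V\hat V^T$.

The full algorithm starts from $Z=0$, runs Improve for geometrically decreasing $\Delta$, and keeps the best estimate. It is given a crude bound $\Delta_0\ge\|X\|_F$ and a numerical tolerance $\eta$. Throughout, $L=\log(n/(\epsilon\eta\delta))$, and $\tilde O$ hides fixed powers of $L$.

**Theorem 1.** *Let $X\in\mathbb R^{d\times n}$ be arbitrary with $\|X\|_F\le\Delta_0$, and let $\epsilon,\eta,\delta\in(0,1/2)$. There is a polynomial-time algorithm that observes*
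$$\tilde O\Big(\frac{nr}{\epsilon}+ab+\min\Big\{\frac{dr}{\epsilon^3},\frac{r^3}{\epsilon^8}\Big\}\Big)\tag{3}$$
*entries and returns $\hat X$ of rank at most $r$ such that, with probability at least $1-\delta$,*
$$\|X-\hat X\|_F^2\le(1+\epsilon)\,\mathrm{OPT}^2+\eta\Delta_0^2 .$$

The tolerance enters the cost only through $L$, and the algorithm does not need to know $\mathrm{OPT}$. The last term of (3) is $O(nr/\epsilon)$ if $\epsilon$ is constant or if $n\ge r^2/\epsilon^7$.

The theorem also gives parameter recovery.

**Corollary 2.** *Let $X=A+R$ with $A\in\mathcal A$ and $R$ arbitrary. With probability at least $1-\delta$, both of the following hold:*
$$\|\hat X-A\|_F\le(2+\epsilon)\|R\|_F+\sqrt\eta\,\Delta_0,\qquad \|\hat X-A\|_F^2\le8r\|R\|_2^2+2\epsilon\|R\|_F^2+2\eta\Delta_0^2 .$$

### 3.2 Necessary Conditions

Our lower bounds hold even for the weaker, additive requirement that $\hat X$ have rank at most $r$ and satisfy
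$$\|X-\hat X\|_F^2\le\mathrm{OPT}^2+\epsilon\|X\|_F^2.\tag{4}$$

**Theorem 3.** *Let $r\le cd$, $\epsilon\le c$ and $\mu,\nu\ge2$. Suppose that an algorithm is given $\|X\|_F$, observes at most $M$ entries, and achieves (4) with probability at least $2/3$ for every $X$. Then*
$$M=\Omega\big(\min\{nd,\ nr/\epsilon\}+ab\big).$$
*If the algorithm is passive, then also $M=\Omega(r\mu n+r\nu d)$.*

Theorem 1 with $\Delta_0=\|X\|_F$ and $\eta=\epsilon$ implies (4) with $2\epsilon$ in place of $\epsilon$. So whenever the last term of (3) is negligible, the adaptive sample complexity is
$$\tilde\Theta\big(\min\{nd,\ nr/\epsilon+ab\}\big).$$
Up to logarithms, relative error then costs no more than additive error.

### 3.3 Comparison with Earlier Adaptive Results

For an unrestricted row space, $\nu=n/r$ and the leading cost is $nr\mu/\epsilon$. Up to logarithms and the necessary factor $1/\epsilon$, this is the budget Krishnamurthy and Singh use for noiseless completion. Here it yields relative error under arbitrary noise. Their additive approximation theorem assumes that each individual column is incoherent. That assumption and ours are incomparable.

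As $\nu$ decreases, the earlier one-sided bounds stay at $nr\mu$ or above. Ours falls to $nr/\epsilon$ once $\mu\nu\le\epsilon n/r$. By Theorem 3, that many entries are needed even when $\mu=\nu=2$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We may assume that $\epsilon$ is below a small constant. We first state the guarantee of Design. There are at most $n$ items, with energies $f_j\ge0$ and feature vectors $\phi_j$ of dimension at most $2n$. The features are the columns of a matrix $\Phi$. A *glance* at item $j$ reveals $\phi_j$, and a *read* reveals $f_j$.

**Proposition 4.** *Let $k=r/\epsilon$, let the cap be $\bar q\ge1/n$, and let $\eta\Delta_0/2\le\Delta\le\Delta_0$. Suppose that*
$$\sum_jf_j\le\Delta^2,\qquad\|\Phi-[\Phi]_r\|_F\le10\Delta,\qquad\|\Phi\|_F\le12\Delta_0 .$$
*With probability at least $0.99$, Design uses $\tilde O(n\bar q)$ glances and $\tilde O(k)$ reads, and returns rates $q_j=q(\phi_j)\in[1/n,\bar q]$ with $\sum_jq_j=\tilde O(k)$ and the following property.*

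*Put $\Omega=\mathrm{diag}(f_j/q_j)$. For every $G=B^T\Phi+N$ with at most $r$ rows and $\|G\|_2\le\Delta_0$, and every $V$ with at most $r$ orthonormal columns,*
$$\kappa(G^TG-\Omega)\ge\|GV\|_F^2-\frac6{\bar q}\sum_jf_j\|V_j\|^2-13\|N\|_F^2-\frac{\Delta^2}{k}\big(r+\|B\|_F^2\big).\tag{5}$$

Inequality (5) does not say that $V$ has small variance under the new rates. It says that some subspace captures nearly as much as $V$ does, even after its variance is subtracted.

**Proposition 5.** *Let $\Delta$ be as above, let $Z$ have rank at most $r$, and suppose that $\|X-Z\|_F\le\Delta$ and $\mathrm{OPT}\le\Delta$. With probability at least $1/2$, Improve stays within the budget (3) and its output satisfies*
$$\|X-\hat X\|_F^2\le\mathrm{OPT}^2+O(\epsilon\Delta^2).$$

*Proof.* We apply Markov's inequality fewer than twenty times, each time with failure probability $0.01$ conditionally on the earlier samples. Let $U,V$ be the bases of an optimal $A\in\mathcal A$, and put
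$$g^\star=\|X\|_F^2-\mathrm{OPT}^2\le\|U^TXV\|_F^2.$$

**Columns.** Let $\Phi$ be the feature matrix of step 1. Then $G=U^TX$ equals $B^T\Phi+N$, where
$$B=\begin{bmatrix}U\\D_0^{1/2}U\end{bmatrix},\qquad N=U^T(I-D_0)E.$$
We have $\mathbb E\|B\|_F^2\le2r$ and $\mathbb E\|D_0^{1/2}E\|_F^2\le\Delta^2$. By (1) and the coherence of $U$, also $\mathbb E\|N\|_F^2\le\epsilon\Delta^2$.

Since $\|Z\|_F\le2\Delta_0$, the hypotheses of Proposition 4 hold on the event $\|D_0^{1/2}E\|_F\le10\Delta$. The coherence of $V$ gives $\bar q^{-1}\sum_jf_j\|V_j\|^2\le\epsilon\Delta^2$. By (2) and (5), there is an orthonormal $V'$ with at most $r$ columns such that
$$\|XV'\|_F^2-v_1\ge g^\star-O(\epsilon\Delta^2),\qquad v_1=\sum_j\frac{\|Ee_j\|^2\|V'_j\|^2}{q_j}.$$

**Rows.** Apply Proposition 4 to step 2, with
$$G=(XV')^T,\qquad B=\begin{bmatrix}V'\\D_1^{1/2}V'\end{bmatrix},\qquad N^T=E(I-D_1)V'.$$
Its hypotheses and the bound $\|B\|_F^2=O(r)$ follow as before. By (1), $\mathbb E\|N\|_F^2=v_1/1300$, so we may assume $13\|N\|_F^2\le v_1$.

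In (5), take the test matrix to be the left singular vectors of $XV'$. Its rows have norm at most one, so the cap term is at most $6\Delta^2/k$. We obtain an orthonormal $U'$ with at most $r$ columns such that
$$\|U'^TX\|_F^2-v_2\ge g^\star-O(\epsilon\Delta^2),\qquad v_2=\sum_i\frac{\|E_i\|^2\|U'_i\|^2}{p_i}.$$
In particular, $v_2\le\mathrm{OPT}^2+O(\epsilon\Delta^2)=O(\Delta^2)$.

The rows of $U'^T(Z+D_2E)$ lie in the range of $Q$. By (1) and Markov's inequality,
$$\|U'^TX(I-QQ^T)\|_F^2\le\|U'^T(I-D_2)E\|_F^2\le v_2.$$
With $Y=XQ$, it follows that
$$\|X-YQ^T\|_F^2+\|Y-U'U'^TY\|_F^2=\|X\|_F^2-\|U'^TY\|_F^2\le\mathrm{OPT}^2+O(\epsilon\Delta^2).\tag{6}$$

**Selection.** By (1), $\mathbb E\|(\hat E-EQ)_i\|^2\le\epsilon^2\|E_i\|^2$, and hence $\mathbb E\|\hat E_i\|^2\le2\|E_i\|^2$. We may therefore assume
$$\|\hat Y-Y\|_F=O(\epsilon\Delta),\qquad\|\hat E\|_F=O(\Delta),\qquad\sum_i\frac{\|\hat E_i\|^2\|U'_i\|^2}{p_i}=O(\Delta^2).$$
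The definition of $S$ then gives
$$\|U'_S\|_F^2=O(\epsilon^2),\qquad\|(U_Z)_S\|_F^2\le\sum_{i\in S}p_i=O(\epsilon^2).\tag{7}$$

Let $\bar S$ be the complement of $S$. Put $F=(U_Z)_{\bar S}$ and $F'=\hat E_{\bar S}$, and let $\mathcal E$ be $D_4-I$ restricted to $\bar S$. The rows satisfy $\|F_i\|^2\le p_i$ and $\|F'_i\|^2\le p_i\Delta^2/\epsilon^2$. By (1), and the same variance computation for the trace,
$$\|F^T\mathcal EF\|_F=O(\epsilon),\quad\|F^T\mathcal EF'\|_F=O(\epsilon\Delta),\quad\|F'^T\mathcal EF'\|_F+|\mathrm{tr}\,F'^T\mathcal EF'|=O\Big(\frac{\epsilon\Delta^2}{\sqrt r}\Big).$$

For any orthogonal projection $P$ of rank at most $r$, write $\hat Y_{\bar S}(I-P)=FK+F'(I-P)$, where $K=U_Z^TZQ(I-P)$. By (7),
$$\|K\|_F\le2\|FK\|_F\le2\|\hat Y_{\bar S}(I-P)\|_F+O(\Delta).$$
Expand the square and use $\|P\|_F\le\sqrt r$. Simultaneously for all such $P$, the sampled version of $\|\hat Y_{\bar S}(I-P)\|_F^2$ has error $O(\epsilon)(\|\hat Y_{\bar S}(I-P)\|_F^2+\Delta^2)$.

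Let $Y^\star=U'U'^T\hat Y$. By (6), $\|\hat Y-Y^\star\|_F=O(\Delta)$. Since $\Pi$ minimizes the sampled cost and $Y^\star$ has rank at most $r$,
$$\|\hat Y_{\bar S}(I-\Pi)\|_F^2\le\|(\hat Y-Y^\star)_{\bar S}\|_F^2+O(\epsilon\Delta^2).\tag{8}$$

It remains to treat the discarded rows. By (7), $\|U'_Sx\|\le O(\epsilon)\|U'_{\bar S}x\|$ for all $x$. Therefore
$$\|Y^\star_S(I-\Pi)\|_F\le O(\epsilon)\big(\|\hat Y-Y^\star\|_F+\|\hat Y_{\bar S}(I-\Pi)\|_F\big)=O(\epsilon\Delta).$$
By the triangle inequality, (8) also holds with $S$ in place of $\bar S$. Add the two bounds, replace $\hat Y$ by $Y$, and use (6). This gives
$$\|X-X\hat V\hat V^T\|_F^2=\|X-YQ^T\|_F^2+\|Y(I-\Pi)\|_F^2\le\mathrm{OPT}^2+O(\epsilon\Delta^2).$$

**Fit.** By Pythagoras, step 4 adds $\|E(I-D_5)\hat V\|_F^2$ to the squared error. Its mean is at most $\epsilon\Delta^2$ by (1).

**Cost.** A glance in step 1 costs $\tilde O(a)$ entries, and $\tilde O(b)$ distinct columns are glanced at. This includes drawing $D_1$, which we do by thinning a sample at the uniform rate $1300\bar q$. Glances in step 2 are free. Altogether $\tilde O(k)$ rows and columns are read. Step 3 observes $\min\{d,\tilde O(r^2/\epsilon^5)\}$ rows at $\tilde O(r/\epsilon^3)$ columns. The total is (3). ∎

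We now prove the theorem. Rescale the accuracy of Improve so that the error term in Proposition 5 is $\epsilon\Delta^2$. Let $\Delta_t=2^{-t}\Delta_0$, and let $t_{\max}$ be the first index with $\Delta_t^2\le\eta\Delta_0^2$.

Start from $Z_0=0$. For $t=0,\dots,t_{\max}$, run Improve$(Z_t,\Delta_t)$ independently $CL$ times, aborting any run that exceeds the budget. Choose $Z_{t+1}$ from $Z_t$ and these outputs by successive comparisons, using Lemma 8. There are $O(L^2)$ comparisons in all. With comparison accuracy $c\epsilon/L^2$, they cost $\tilde O(1/\epsilon^2)$ entries and together inflate the squared error by at most a factor $1+\epsilon$.

With probability at least $1-\delta$, at every step where the hypotheses of Proposition 5 hold,
$$\|X-Z_{t+1}\|_F^2\le(1+\epsilon)(\mathrm{OPT}^2+\epsilon\Delta_t^2).$$
The hypotheses hold at $t=0$. By this bound, they persist from $t$ to $t+1$ while $\Delta_t\ge4\,\mathrm{OPT}$. They therefore hold at the first $t$ for which $\Delta_t<4\,\mathrm{OPT}$ or $t=t_{\max}$. The final squared error is at most
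$$(1+\epsilon)^2\big(\mathrm{OPT}^2+\epsilon\max\{16\,\mathrm{OPT}^2,\eta\Delta_0^2\}\big).$$
Rescaling $\epsilon$ proves Theorem 1. ∎

The first bound of Corollary 2 is the triangle inequality. For the second, expand $\|R-(\hat X-A)\|_F^2$ and use
$$2\langle R,\hat X-A\rangle\le2\sqrt{2r}\,\|R\|_2\|\hat X-A\|_F\le4r\|R\|_2^2+\tfrac12\|\hat X-A\|_F^2 .$$

### 4.2 Proof of Proposition 4

We begin with a deterministic bound on what a diagonal penalty can cost.

**Lemma 6.** *Let $V$ have orthonormal columns and suppose that $GV=\Sigma=\mathrm{diag}(\sigma_i)\succ0$. Let $\Omega=\mathrm{diag}(\omega_j)\succeq0$. Write $g_{ij}$ and $h_{ij}$ for the entries of $G$ and $\Sigma V^T$, and put $\tau_{ij}=2\omega_j/(\sigma_i^2+2\omega_j)$. Then*
$$\kappa(G^TG-\Omega)\ge\sum_i\sigma_i^2-\sum_{i,j}\Lambda_{ij},\qquad\Lambda_{ij}=\frac{\tau_{ij}(2g_{ij}+h_{ij})^2-4(g_{ij}-h_{ij})^2}{6}.$$
*Moreover, with $\xi_{ij}=g_{ij}-h_{ij}$, both of the following hold:*
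$$\Lambda_{ij}\le3\tau_{ij}g_{ij}^2-\tfrac13\xi_{ij}^2,\qquad\Lambda_{ij}\le6\omega_jV_{ji}^2-\tfrac13(1-\tau_{ij})\xi_{ij}^2.\tag{9}$$

*Proof.* Let $P$ be the positive part of $G^TG-\Omega$. Since $G^TG\preceq P+\Omega$, we can write $G=K_1P^{1/2}+K_2\Omega^{1/2}$ with $\|[K_1,K_2]\|_2\le1$.

Take any $F=(x_{ij})$ of the same shape as $G$, and put $z=\|\Sigma^{-1}F\Omega^{1/2}\|_F$. Then
$$2\langle G,F\rangle\le\mathrm{tr}P+\|K_1^TF\|_F^2+2z\|K_2^T\Sigma\|_F .$$
Because $V$ is orthonormal,
$$\|K_2^T\Sigma\|_F=\|K_2^T\Sigma V^T\|_F\le\|K_2^TF\|_F+\|F-\Sigma V^T\|_F.$$
Now use $2zy\le z^2+y^2$ for the first summand and $2zy\le2z^2+y^2/2$ for the second. We obtain
$$\mathrm{tr}P\ge2\langle G,F\rangle-\|F\|_F^2-\tfrac12\|F-\Sigma V^T\|_F^2-3z^2 .$$

The right side separates over entries. Drop the indices and put $\beta=\omega_j/\sigma_i^2$. Each term has maximum
$$\max_x\Big[2gx-x^2-\tfrac12(x-h)^2-3\beta x^2\Big]=\frac{(1-\tau)(2g+h)^2}{6}-\frac{h^2}{2}=2gh-h^2-\Lambda .$$
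The terms $2gh-h^2$ sum to $\sum_i\sigma_i^2$, which proves the first claim.

For (9), write $2g+h=3g-\xi=3h+2\xi$. The first bound follows from $\tau(3g-\xi)^2\le18\tau g^2+2\xi^2$. The second follows from
$$\tau(3h+2\xi)^2\le36\beta h^2+2(1+\tau)\xi^2.$$
This is trivial when $\beta=0$. Otherwise it holds by Cauchy–Schwarz, because
$$\frac{\tau}{4\beta}+\frac{2\tau}{1+\tau}=\frac{1-\tau}{2}+\frac{2\tau}{1+\tau}\le1.\qquad∎$$

**The procedure.** Put $\bar k=CL^2k$. The *scales* are the numbers $s=2^i\Delta^2/(2k)\le\Delta_0^2$ with $i\ge0$, and there are $O(L)$ of them. Design runs the two phases below at every scale. For each item it returns the largest rate obtained.

Every rate used is a function of $\phi_j$ and is $O(L\bar q)$. So each sample can be drawn by glancing at a uniform sample, thinning it, and reading only the survivors. Each sample uses fresh randomness. With probability at least $0.99$, all $O(L^2)$ applications of Lemma 7 succeed and every sample has size $O(L+\text{its mean})$. We work on this event.

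Fix a scale $s$ and define
$$m=r+\frac{\Delta^2}{s}\le3k,\qquad\rho=\frac{\Delta^2}{m},\qquad w_j=\frac{s}{s+2f_j/\bar q},\qquad W=\mathrm{diag}(w_j).$$
Call item $j$ *heavy* if $f_j>s\bar q$. There are at most $m/\bar q$ heavy items, and all other items have $w_j\ge1/3$. For any weights $c_j\in[0,1]$ and any $\rho'\ge\rho$,
$$\sum_jc_j\phi_j^T\Big(\rho'I+\sum_lc_l\phi_l\phi_l^T\Big)^{-1}\phi_j\le r+\frac{\|\Phi-[\Phi]_r\|_F^2}{\rho}=O(m).\tag{10}$$

**Phase 1: whitening.** Let $\rho_t=2^{-t}\rho_0$ decrease from $\rho_0\ge144n\Delta_0^2$ to $\rho$ in $O(L)$ steps. We maintain weights $u_{t,j}$, initially $1$, and estimates $\hat H_t$ satisfying
$$\tfrac12H_t\preceq\hat H_t\preceq2H_t,\qquad H_t=\rho_tI+\sum_ju_{t,j}w_j\phi_j\phi_j^T .$$
Initially $\hat H_0=\rho_0I$. At step $t$, put $\pi_{t,j}=u_{t,j}\phi_j^T\hat H_t^{-1}\phi_j$. Halve the weight of item $j$ if $\pi_{t,j}>\bar q$, and otherwise keep it. Then $H_{t+1}\succeq H_t/2$.

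We claim that $u_{t,j}\phi_j^TH_t^{-1}\phi_j\le4\bar q$ throughout. This holds initially. The quantity does not increase for an item whose weight is halved. For every item, its new value is at most $4\pi_{t,j}$, which covers the remaining items. Thus
$$u_{t+1,j}\phi_j^TH_{t+1}^{-1}\phi_j\le4\min\{\bar q,\pi_{t,j}\}.$$
By Lemma 7, sampling at rates $CL\min\{\bar q,\pi_{t,j}\}$ produces $\hat H_{t+1}$.

Treating the heavy items separately and applying (10) to the others gives $\sum_j\min\{\bar q,\pi_{t,j}\}=O(m)$. This bounds the number of reads. It also shows that $O(m/\bar q)$ weights are halved in each step.

Let $\hat H$ be the final estimate and put $\psi_j=\hat H^{-1/2}\phi_j$. Let $J$ contain the items that are heavy or were ever halved. Then
$$\hat H\preceq2(\rho I+\Phi W\Phi^T),\quad\bar q|J|=O(Lm),\quad\sum_{j\notin J}\psi_j\psi_j^T\preceq6I,\quad\sum_{j\notin J}\|\psi_j\|^2=O(m).\tag{11}$$

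**Phase 2: halving.** Put $\gamma=m/\bar k$. For rates $q$, define
$$\Gamma(q)=\sum_{j:\,q_j<\bar q}\min\Big\{1,\frac{f_j}{sq_j}\Big\}\psi_j\psi_j^T .$$
Raising rates can only decrease $\Gamma(q)$ in the semidefinite order. Start from
$$q_j=\min\{\bar q,\ 1/n+\|\psi_j\|^2/\gamma\},$$
so that $\mathrm{tr}\,\Gamma(q)\le\gamma\Delta^2/s$. Let $\mathcal S_1$ be the whole feature space.

In round $t$, let $P_t$ project onto $\mathcal S_t$ and let $m_t=\dim\mathcal S_t$. Update
$$q_j\leftarrow\min\{\bar q,\ q_j+\bar k\|P_t\psi_j\|^2/m_t\}.$$
After this update, $\mathrm{tr}(P_t\Gamma(q))\le m_t\Delta^2/(s\bar k)\le m_t\gamma$.

Every item appearing in $\Gamma(q)$ has $q_j\ge\|\psi_j\|^2/\gamma$. By Lemma 7, a sample at rates $CLq_j$ therefore estimates $\gamma I+\Gamma(q)$ within a factor $2$. Compress the estimate to $\mathcal S_t$, and let $\mathcal S_{t+1}$ be the span of its top $\lfloor m_t/2\rfloor$ eigenvectors.

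The compressed estimate has trace at most $4m_t\gamma$, so its remaining eigenvalues are at most $8\gamma$. Hence $x^T\Gamma(q)x\le16\gamma\|x\|^2$ for every $x\in\mathcal S_t$ orthogonal to $\mathcal S_{t+1}$.

After $T=O(L)$ rounds the subspace is zero. By (11), the rates sum to at most $\bar q|J|+1+O(T\bar k)=\tilde O(k)$. This proves the claimed costs.

Let $\Gamma$ be the matrix $\Gamma(q)$ of this scale, evaluated at the rates that Design returns. Decompose a vector along the $T$ orthogonal pieces above and apply Cauchy–Schwarz. We get
$$\|\Gamma\|_2\le16T\gamma,\qquad\mathrm{tr}\,\Gamma\le\gamma\Delta^2/s.\tag{12}$$

**Proof of (5).** Use the SVD of $GV$ to rotate the rows of $G$ and the columns of $V$. Then delete rows and columns so that $GV=\Sigma$ is square and diagonal, with every $\sigma_i^2\ge\Delta^2/(2k)$. This reduces $\|GV\|_F^2$ by at most $r\Delta^2/(2k)$. It does not increase the left side of (5) or any subtracted term.

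Apply Lemma 6 with $\omega_j=f_j/q_j$. Fix a scale $s$, and let $\mathcal I=\{i:s\le\sigma_i^2<2s\}$. Let $B_s,N_s,V_s,\Sigma_s$ be the corresponding parts of $B,N,V,\Sigma$, and put
$$\Xi=\sum_{i\in\mathcal I}\sum_jw_j\xi_{ij}^2.$$

If $q_j=\bar q$, use the second bound in (9), noting that $1-\tau_{ij}\ge w_j$. Otherwise use the first, noting that $\tau_{ij}\le2\min\{1,\omega_j/s\}$. Since $G=B^T\Phi+N$,
$$\sum_{i\in\mathcal I}\sum_j\Lambda_{ij}\le\frac6{\bar q}\sum_{i\in\mathcal I}\sum_jf_jV_{ji}^2+12\|\Gamma^{1/2}\hat H^{1/2}B_s\|_F^2+12\|N_s\|_F^2-\frac{\Xi}{3}.\tag{13}$$

By (11), $\hat H^{1/2}=K\begin{bmatrix}\sqrt\rho\,I\\W^{1/2}\Phi^T\end{bmatrix}$ for some $K$ with $\|K\|_2^2\le2$. Split
$$\begin{bmatrix}\sqrt\rho\,B_s\\W^{1/2}\Phi^TB_s\end{bmatrix}=\begin{bmatrix}0\\W^{1/2}V_s\Sigma_s\end{bmatrix}+F .$$
The first summand has rank at most $r$ and squared spectral norm at most $2s$. The second satisfies $\|F\|_F^2\le\rho\|B_s\|_F^2+2\Xi+2\|N_s\|_F^2$. Consequently,
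$$\|\Gamma^{1/2}\hat H^{1/2}B_s\|_F^2\le8s\min\{r\|\Gamma\|_2,\mathrm{tr}\,\Gamma\}+4\|\Gamma\|_2\big(\rho\|B_s\|_F^2+2\Xi+2\|N_s\|_F^2\big).$$

Now use (12), the inequality $m\min\{rs,\Delta^2\}\le2r\Delta^2$, and the choice of $\bar k$. They give
$$s\min\{r\|\Gamma\|_2,\mathrm{tr}\,\Gamma\}\le\frac{32Tr\Delta^2}{\bar k},\qquad\rho\|\Gamma\|_2\le\frac{16T\Delta^2}{\bar k},\qquad\|\Gamma\|_2\le\frac1{288}.$$
The last bound lets the negative term in (13) absorb $\Xi$. So (13) is at most
$$\frac6{\bar q}\sum_{i\in\mathcal I}\sum_jf_jV_{ji}^2+13\|N_s\|_F^2+O\Big(\frac{L\Delta^2}{\bar k}\Big)\big(r+\|B_s\|_F^2\big).$$
Summing over the $O(L)$ scales proves (5) when the constant in $\bar k$ is large enough. ∎

### 4.3 Proof of Theorem 3

By Yao's principle, it suffices to treat deterministic algorithms on random inputs. In each distribution below, $\|X\|_F$ is constant.

**The term $ab$.** Let $u,v$ be unit vectors that are constant on the first $\lceil d/2\rceil$ and $\lceil n/2\rceil$ coordinates and zero elsewhere. Put $\theta=3\epsilon$. The remaining rows and columns contain $\Omega(ab)$ disjoint blocks of size
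$$\lceil\theta d/(r\mu)\rceil\times\lceil\theta n/(r\nu)\rceil.$$
Choose one block uniformly, and let $u',v'$ be the normalized indicators of its rows and columns. For a uniform sign $\zeta$, set
$$X=uv^T+2\zeta u'v'^T,\qquad\|X\|_F^2=5 .$$

The unit vectors $\tilde u=\sqrt{1-\theta}\,u+\sqrt\theta\,u'$ and $\tilde v=\sqrt{1-\theta}\,v+\zeta\sqrt\theta\,v'$ obey the coherence bounds, and $\tilde u^TX\tilde v=1+\theta$. Hence
$$\mathrm{OPT}^2\le5-(1+\theta)^2\le4-6\epsilon.$$
So (4) requires squared error strictly below $4$.

Run the algorithm on $uv^T$. If $M$ is at most a quarter of the number of blocks, this run misses the chosen block with probability at least $3/4$. In that case it coincides with the run on $X$, and its output does not depend on $\zeta$. With conditional probability at least $1/2$ we then have $\zeta u'^T\hat Xv'\le0$, which forces squared error at least $4$. The algorithm fails with probability at least $3/8$.

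**The term $nr/\epsilon$.** Bounds of this form for other matrix classes appear in Musco and Woodruff (2017) and Indyk et al. (2019). We give a direct proof with an incoherent benchmark.

Let $\gamma^2=\max\{4\epsilon,Cr/d\}\le1/4$. Form $r$ bands of $g=\lfloor d/r\rfloor$ rows, and call the intersection of a band and a column a *cell*. Give the cells independent uniform signs. Let $A$ equal $\gamma$ times the sign on each cell, and zero on leftover rows. Given $A$, let the entries of $X$ be independent signs with mean $A$. Put $R=X-A$ and
$$\alpha^2=\|A\|_F^2=\gamma^2nrg\ge\gamma^2nd/2.$$

By Lemma 9, with probability at least $0.9$ we have $\sqrt r\|R\|_2\le\alpha/10$, and the $r\times n$ matrix $\Theta$ of cell signs satisfies $\Theta\Theta^T\succeq nI/2$. The second condition bounds the column leverage scores of $A$ by $2r/n$. Its row leverage scores are at most $1/g\le2r/d$. Thus $A\in\mathcal A$, and
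$$\mathrm{OPT}^2\le nd-\alpha^2-2\langle R,A\rangle\le nd-0.8\alpha^2 .$$

Given the observations, the cell signs remain independent. A new observation $x$ changes one posterior mean $m$ to $(m+\gamma x)/(1+\gamma mx)$, a move of at most $2\gamma$. Martingale increments are orthogonal, so the final sum of squared posterior means has expectation at most $4\gamma^2M$.

Write $\hat X$ as a multiple of a matrix $F$ with $\|F\|_F=1$ and rank at most $r$. The squared cell sums of $F$ total at most $g$. Separating the posterior mean and variance gives
$$\mathbb E\langle A,F\rangle^2\le\gamma^2g\,(4\gamma^2M+1).$$
If $M\le nr/(800\gamma^2)$, this is at most $\alpha^2/100$. Then $|\langle A,F\rangle|\le0.4\alpha$ with probability at least $15/16$. On both events,
$$\|X-\hat X\|_F^2\ge nd-\langle X,F\rangle^2\ge nd-\alpha^2/4>\mathrm{OPT}^2+\epsilon nd .$$
Hence $M>nr/(800\gamma^2)=\Omega(\min\{nd,nr/\epsilon\})$.

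**Passive designs.** Form $h=\Omega(r\mu)$ bands of $\lceil d/(r\mu)\rceil$ rows, and choose one uniformly. Fill each of its columns with a single independent random sign, and put zeros elsewhere. Then $X\in\mathcal A$, so $\mathrm{OPT}=0$.

With probability at least $0.9$, a fixed set of $M\le nh/100$ entries meets the chosen band in at most $n/10$ columns. In each other column, independently with probability at least $1/2$, the estimate has nonpositive inner product with the truth. The squared error therefore exceeds $\|X\|_F^2/4$ with probability at least $0.8$. This gives $M=\Omega(r\mu n)$, and the transposed construction gives $M=\Omega(r\nu d)$. ∎

## 5 Discussion

The cost of adaptive approximation splits into two parts. Locating the structure costs $ab$, the size of a random submatrix large enough to meet it. Estimating the structure costs $nr/\epsilon$, whatever its coherence. A passive design cannot separate these tasks, which is why it pays for coherence in every row and column.

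Some questions remain. When $\epsilon$ is small and $n<r^2/\epsilon^7$, the last term of (3) can dominate, and we do not know whether it is necessary. Our logarithmic factors depend on the tolerance $\eta$, and we have not removed this dependence. Finally, the lower bound $ab$ uses a benchmark that differs from $[X]_r$. If $[X]_r$ is itself promised to be incoherent, a better dependence on $\epsilon$ may be possible.

## A Sampling Inequalities

**Lemma 7.** *Let $H=\rho I+\sum_jy_jy_j^T$, with $\rho>0$ and dimension at most $2n$. Sample at rates $t_j\ge CL\,y_j^TH^{-1}y_j$. With probability at least $1-4ne^{-CL/10}$, the matrix $\hat H=\rho I+\sum_jD_{jj}y_jy_j^T$ satisfies $H/2\preceq\hat H\preceq2H$.*

*Proof.* Write each Poisson variable as a limit of sums of independent Bernoulli variables. Then $H^{-1/2}(\hat H-H)H^{-1/2}$ is a limit of sums of independent centered symmetric matrices. Each summand has norm at most $v=1/(CL)$, and the total matrix variance is at most $v$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation larger than $x$ by $4n\exp(-x^2/(2v+2vx/3))$. Take $x=1/2$. ∎

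**Lemma 8.** *Given matrices $Z,Z'$ and $\gamma\in(0,1)$, observing $O(\log(1/\delta)/\gamma^2)$ entries of $X$ suffices to select one whose squared Frobenius error is at most $1+\gamma$ times the smaller squared error, with probability at least $1-\delta$.*

*Proof.* Assume $F=Z-Z'\ne0$, and let $e$ be the larger squared error. Draw $(i,j)$ with probability $F_{ij}^2/\|F\|_F^2$. The variable $(2X-Z-Z')_{ij}\|F\|_F^2/F_{ij}$ has mean $\|X-Z'\|_F^2-\|X-Z\|_F^2$ and second moment at most $16e^2$. A median of means estimates this difference to within $\gamma e/2$. Select according to the sign of the estimate. A wrong choice loses a factor of at most $1/(1-\gamma/2)\le1+\gamma$. ∎

**Lemma 9** (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). *Let $r\le cd$ and $d\le n$. Each of the following holds with probability at least $0.95$.*

1. *A $d\times n$ matrix with independent centered entries in $[-2,2]$ has spectral norm $O(\sqrt n)$.*
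2. *An $r\times n$ matrix $\Theta$ of independent uniform signs satisfies $\Theta\Theta^T\succeq nI/2$.*
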